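\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Function Privatization from Point Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many values of a function must be read in order to release it under Geo-Privacy (GP) with respect to the $L^2$ metric. For a function in a known $m$-dimensional space, the mechanism of Liang, Shu and Yi achieves error $O(m/\eps)$, but it needs exact integrals of the input. Without privacy, $m$ evaluations determine the function.

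We show that the answer grows doubly logarithmically with the norm $R$ of the function. For every $m$-dimensional space, error $O(m/\eps)$ requires $\Omega(m\log\log(\eps R/m))$ evaluations. A new mechanism matches this bound for polynomials, piecewise polynomials and the Fourier basis, and matches it up to an additive $O(m\log m)$ for every other basis. For constant curves in $\R^m$ we find the exact exponent: the best error achievable with a fixed number $n$ of evaluations is of order $\eps^{-1}(\eps R)^{(m/(m+2))^n}$. The lower bound extends to concentrated GP.
\end{abstract}

\section{Introduction}
Suppose a user holds a function $q:[0,1]\to\R^d$, such as a trajectory or a physiological signal, and wants to send a privatized version to an untrusted analyst. Liang, Shu and Yi \cite{LSY26} proposed doing so under geo-privacy (GP) with respect to the $L^2$ metric. Their basic mechanism, Project-and-Privatize, projects $q$ onto a public $m$-dimensional space $U_f$ and adds spherical Laplace noise. It is $\eps$-GP on all inputs, and its expected error is $m/\eps$ when $q\in U_f$.

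The projection depends on all of $q$. A device, however, usually learns $q$ by measuring it at chosen times, and each measurement has a cost. It does not help to replace the integrals by a fixed quadrature rule. The values of $q$ at finitely many given points can be changed arbitrarily at negligible $L^2$ cost, so an $\eps$-GP mechanism that reads only those values has to ignore them. The evaluation points must therefore be random. This leads to the question studied in this paper: \emph{how many evaluations does $L^2$ geo-privacy need?}

The question is already interesting for constants. As observed in \cite{LSY26}, one value suffices if the input is known to be constant. But if the user might have moved briefly, then privacy must also hold for functions that are not constant, even if we want accuracy only for those that are. A deviation on a fraction $p$ of the domain then has to be protected at a level proportional to $\sqrt p$, for every $p>0$. It is not obvious that any finite number of evaluations can do this at the optimal error.

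\subsection{Our Contributions}
Suppose we want error $Am/\eps$ on the functions in $U_f$ of norm at most $Km/\eps$, and $\eps$-GP on all inputs. Let $N(U_f;K,A)$ be the number of evaluations needed. We prove that there are absolute constants $A_0,c_0>0$ such that, whenever $A_0\le A\le K^{c_0}$,
\begin{equation}\label{eq:main}
N(U_f;K,A)=\Theta\Big(m\log\frac{\log K}{\log A}\Big)
\end{equation}
for piecewise polynomials with arbitrary degrees and breakpoints, and for trigonometric polynomials. The lower bound in \eqref{eq:main} holds for every $m$-dimensional space, and the upper bound holds for every such space after adding $O(m\log m)$. In particular, no fixed number of evaluations gives bounded error on all constants, while doubling $\log K$ costs only $O(m)$ more evaluations.

We begin with constant curves in $\R^m$ (Section~\ref{sec:const}). There, each evaluation raises the radius of uncertainty to the power $m/(m+2)$: it takes the cube root for a real number, and the square root for a location in the plane. We then give a mechanism for general bases (Sections~\ref{sec:multi}--\ref{sec:arb}). It is an exponential mechanism with a logarithmic loss, run on a secret sample that is drawn non-adaptively. In Section~\ref{sec:lower} we prove the lower bound, which allows adaptive evaluations and also shows that the exponent $m/(m+2)$ is optimal. Appendix~\ref{app:cgp} extends it to concentrated GP (CGP).

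\subsection{Related Work}
The closest work is \cite{LSY26}. Besides giving mechanisms based on projections, it shows by an example that releasing noisy values at fixed points, as in \cite{LY23}, is not GP with respect to $L^2$. It does not consider random evaluation points. With unrestricted access to the input, the optimal error on a large ball of an $m$-dimensional normed space is $\Theta(m/\eps)$ \cite{BSV24}, by the packing argument and the $K$-norm mechanism of \cite{HT10}. This is the error we aim for.

Secret sampling is known to amplify standard differential privacy (DP) \cite{KLNRS11,BBG18}. For metric privacy, Imola, Roy Chowdhury and Chaudhuri \cite{IRC24} run a mechanism on $n$ sampled items, under the earth mover's distance on a bounded domain. Their guarantee has $\delta>0$ and rounds distances up to a resolution of order $\ln(1/\delta)/n$. Our mechanisms have $\delta=0$ and protect all distances.

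Blocki et al.\ \cite{BFGM24} construct a problem that can be solved privately, and also in sublinear time, but essentially not both at once. Brown et al.\ \cite{BLMS26} prove query lower bounds where the oracle is a black-box statistic rather than the data. Both works concern standard DP. We know of no earlier bound on the number of evaluations needed for $L^2$ geo-privacy.

Several of our ingredients are borrowed. Repeatedly shrinking a private confidence ball is used for mean estimation in \cite{BDKU20}, and heavy-tailed noise appears in \cite{NRS07}. Our sampling distributions come from non-private least squares \cite{CM17,DWH22}. The lower bound starts from the standard fact that the output probabilities of a query algorithm are low-degree polynomials \cite{NS94}.

\section{Preliminaries}
We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $\Ball(c,w)$ for the closed ball in $U_f$ with center $c$ and radius $w$. Volume on $U_f$ is normalized so that $\Ball(c,w)$ has volume $w^m$.

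\subsection{Geo-Privacy}
\begin{definition}[\cite{CABP13,LY23}]
A mechanism $M$ is \emph{$(\eps,\delta,\Lambda)$-GP} if
\[
\Pr[M(q)\in S]\le e^{\eps\|q-q'\|}\Pr[M(q')\in S]+\delta
\]
for all measurable $S$ and all inputs with $\|q-q'\|\le\Lambda$. It is \emph{$\eps$-GP} if it is $(\eps,0,\infty)$-GP. It is \emph{$\rho$-CGP} if $D_\alpha(M(q)\,\|\,M(q'))\le\alpha\rho\|q-q'\|^2$ for all inputs and all $\alpha>1$, where $D_\alpha$ is the R\'enyi divergence.
\end{definition}
These guarantees are preserved by post-processing. An adaptive composition of $\eps_j$-GP mechanisms is $(\sum_j\eps_j)$-GP, and $\eps$-GP implies $(\eps^2/2)$-CGP \cite{LY23}.

\subsection{The Problem of Privatization from Evaluations}
Inputs are piecewise continuous functions $[0,1]\to\R^d$, taken to be right-continuous, and continuous at $1$. The space $U_f$ is a public $m$-dimensional linear space of inputs.

\begin{definition}
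An \emph{$n$-query mechanism} is a measurable randomized algorithm that learns $q(t)$ at no more than $n$ adaptively chosen points $t$, and then outputs a function. Only the output is released. The mechanism is \emph{$(R,r)$-accurate} if $\Pr[\|M(f)-f\|\le r]\ge 2/3$ for every $f\in\Ball(0,R)$. We let $N(U_f;K,A)$ be the least $n$ for which some $\eps$-GP $n$-query mechanism is $(Km/\eps,Am/\eps)$-accurate.
\end{definition}
By rescaling, $N(U_f;K,A)$ does not depend on $\eps$. As with Project-and-Privatize, privacy is required on all inputs, and $U_f$ and $R$ enter only the accuracy requirement.

\section{Privatization from Few Evaluations}
\subsection{Constant curves}\label{sec:const}
Let $d=m$, and let $U_f\cong\R^m$ consist of the constant curves. Suppose we have located the input within $\Ball(c,w)$ and want to reduce the radius to $w'\le w$. Draw $t$ uniformly from $[0,1]$, and let $y(t)$ be the point of $\Ball(c,w)$ nearest to $q(t)$. With probability $\alpha$, output a uniform point of $\Ball(c,2w)$. Otherwise output $y(t)+w'\xi$, where $\xi$ has density $\binom{m+2}{2}(1-|\xi|)_+^2$.

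The output density at $z\in\Ball(c,2w)$ is $\alpha(2w)^{-m}(1+H\,G(q)^2)$, where
\[
H=\frac{1-\alpha}{\alpha}\binom{m+2}{2}\Big(\frac{2w}{w'}\Big)^m,\qquad
G(q)=\Big(\int_0^1\big(1-|z-y(t)|/w'\big)_+^2\,dt\Big)^{1/2}.
\]
Projection onto a ball is $1$-Lipschitz, so $|G(q)-G(q')|\le\|q-q'\|/w'$. The map $G\mapsto\ln(1+HG^2)$ is $\sqrt H$-Lipschitz. Hence this step is $(\sqrt H/w')$-GP on all inputs. On a constant in $\Ball(c,w)$, its error is at most $w'$ with probability at least $1-\alpha$.

\begin{theorem}\label{thm:const}
For constant curves in $\R^m$, and for any $n\ge1$ and $R>0$, there is an $\eps$-GP $n$-query mechanism that is $(R,r)$-accurate with
\[
r=\frac{C}{\eps}\,(\eps R)^{(m/(m+2))^n},\qquad C^2=3n^32^m\binom{m+2}{2}.
\]
\end{theorem}
\begin{proof}
Start from $c=0$ and $w=R$. Repeat the step $n$ times with $\alpha=1/(3n)$, using each output as the next center. Choose $w'$ by
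\[
\eps w'/C=(\eps w/C)^{m/(m+2)},
\]
which gives $\sqrt H/w'\le\eps/n$. If this $w'$ exceeds $w$, skip the step and keep the center. Privacy follows from composition, and accuracy from a union bound.
\end{proof}

\subsection{Multi-basis Functions}\label{sec:multi}
For a general basis, a value $q(t)$ is only useful together with $t$, which must stay hidden. We therefore combine many values into one output. Regard $q$ as a real function on $\Omega=[0,1]\times[d]$, with Lebesgue measure on each copy of $[0,1]$. One query reveals its value at any point of $\Omega$.

\begin{definition}
A \emph{sampling plan} with bound $B\ge1$ consists of a random tuple $t\in\Omega^n$ and weight functions $\omega_1,\dots,\omega_n:\Omega\to[0,\infty)$. For a function $v$, write $v_i:=\omega_i(t_i)v(t_i)$, and let $t_{-i}$ be $t$ without its $i$th entry. We require the following for every $t$ that the plan can produce.
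\begin{enumerate}
\item[(P1)] For every $v\in L^2$, $\E[v_i^2\mid t_{-i}]\le c_i(v)$, where the numbers $c_i(v)$ do not depend on $t$ and $\sum_ic_i(v)\le\|v\|^2$.
\item[(P2)] For every $f\in U_f$, $\sum_if_i^2\le B\|f\|^2$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:refine} applies the exponential mechanism \cite{MT07} to the sample, with the loss $\psi(z):=\beta\ln(1+z^2/\sigma^2)$. The logarithm limits how much the output can say about any one sample point, however large the value read there.

\begin{algorithm}[h]
\caption{Refine}\label{alg:refine}
\textbf{Input}: query access to $q$; a sampling plan; center $c\in U_f$; $w,\sigma,\beta>0$\\
\textbf{Output}: a new center $a\in U_f$
\begin{algorithmic}[1]
\STATE draw a fresh $t$ from the plan, and query $q$ to obtain $q_1,\dots,q_n$
\STATE draw $a\in\Ball(c,2w)$ with density $p_t(a;q)\propto\prod_{i=1}^n\big(1+(q_i-a_i)^2/\sigma^2\big)^{-\beta}$
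\RETURN $a$
\end{algorithmic}
\end{algorithm}

\paragraph{Privacy.} For a fixed $t$, line 2 is not GP at all. The guarantee comes from averaging over $t$.

\begin{lemma}\label{lm:priv}
Refine is $\eps'$-GP with $\eps'=\frac{2\beta\sqrt n}{\sigma}\,(2+32Bw^2/\sigma^2)^{\beta}$. If $\beta=1/2$, it is also $\eps'$-GP with $\eps'=\frac1\sigma\,(2n+32Bw^2/\sigma^2)^{1/2}$.
\end{lemma}
\begin{proof}
Fix $q$ and $a$. Write $p_t=p_t(a;q)$ and $\kappa_i=p_t/\E[p_t\mid t_{-i}]$. We first bound $\sum_i\kappa_i$ for each $t$.

Let $\hat t$ be obtained by redrawing $t_i$ from its conditional distribution given $t_{-i}$, and let hats denote quantities computed at $\hat t$. For $b\in U_f$, put $\Delta(b)=\psi(\hat q_i-\hat b_i)-\psi(q_i-b_i)$. Then $p_{\hat t}(\cdot\,;q)$ is proportional to $p_t(\cdot\,;q)e^{-\Delta}$, so
\[
p_t/p_{\hat t}=\E_{b}\,e^{\Delta(a)-\Delta(b)},\qquad b\sim p_t(\cdot\,;q).
\]
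Let $X_i=2+2(a_i-b_i)^2/\sigma^2$. Since $1+(y+z)^2\le2(1+y^2)(1+z^2)$, we have $e^{\Delta(a)-\Delta(b)}\le(X_i\hat X_i)^\beta$. By Jensen's inequality,
\[
\kappa_i=\big(\E_{\hat t}[p_{\hat t}/p_t]\big)^{-1}\le\E_{\hat t}[p_t/p_{\hat t}]\le\E_b\E_{\hat t}\,(X_i\hat X_i)^\beta .
\]
As $\|a-b\|\le4w$, (P2) gives $\sum_i\kappa_i\le\Gamma$ with $\Gamma=n(2+32Bw^2/\sigma^2)^{2\beta}$. When $\beta=1/2$, we can instead use $(X_i\hat X_i)^{1/2}\le(X_i+\hat X_i)/2$. The law of $b$ does not depend on $i$, so we may sum the $X_i$ by (P2) and the $\E_{\hat t}\hat X_i$ by (P1). This gives $\Gamma=2n+32Bw^2/\sigma^2$.

The output density is $P(a;q)=\E\,p_t$. Define the posterior expectation $\E^*[Y]=\E[p_tY]/P(a;q)$, and let $q'=q+v$ be another input. Since $\psi$ is $(\beta/\sigma)$-Lipschitz,
\[
\ln\frac{p_t(a;q')}{p_t}\ge-\frac{2\beta}{\sigma}\sum_i|v_i|.
\]
Applying Jensen's inequality and then Cauchy--Schwarz,
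\[
\ln\frac{P(a;q')}{P(a;q)}=\ln\E^*\frac{p_t(a;q')}{p_t}
\ge-\frac{2\beta}{\sigma}\,\E^*\sum_i|v_i|
\ge-\frac{2\beta}{\sigma}\Big(\Gamma\sum_i\E^*\frac{v_i^2}{\kappa_i}\Big)^{1/2}.
\]
By (P1), $\E^*[v_i^2/\kappa_i]=\E\big[v_i^2\,\E[p_t\mid t_{-i}]\big]/P(a;q)\le c_i(v)$. The right-hand side is therefore at least $-(2\beta/\sigma)\sqrt\Gamma\,\|v\|$, which proves both claims.
\end{proof}

\paragraph{Utility.} We will need $\beta\le1/2$, where the individual factors in line 2 are not even integrable. The next lemma, proved in Appendix~\ref{app:proofs}, shows that their product still has a small second moment if no factor is too influential.

\begin{lemma}\label{lm:moment}
Let $x_1,\dots,x_n\in\R^m$ satisfy $\sum_ix_ix_i^{\mathsf T}=I$ and $|x_i|^2\le\eta<2\beta/3$. Then $\prod_i(1+\langle x_i,v\rangle^2)^{-\beta}$ is integrable over $v\in\R^m$, and the probability density proportional to it satisfies $\E|v|^2\le m/(2\beta-3\eta)$.
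\end{lemma}

\begin{lemma}\label{lm:util}
Fix a sample $t$ such that, for all $f\in U_f$,
\begin{equation}\label{eq:frame}
\|f\|^2\le\chi\sum_if_i^2\qquad\text{and}\qquad\max_if_i^2\le\frac\beta2\sum_if_i^2 .
\end{equation}
If $q\in\Ball(c,w)$ and $0<w'\le w$, then $\Pr[\|a-q\|>w'\mid t]\le 2\chi\sigma^2m/(\beta w'^2)$.
\end{lemma}
\begin{proof}
Let $v\in U_f$ have density proportional to $\prod_i(1+v_i^2/\sigma^2)^{-\beta}$. Apply Lemma~\ref{lm:moment} with $\eta=\beta/2$, in the Euclidean norm $(\sum_iv_i^2)^{1/2}$. This gives $\E\|v\|^2\le2\chi\sigma^2m/\beta$. The error $a-q$ is distributed as $v$ conditioned on $q+v\in\Ball(c,2w)$. This event contains $\{\|v\|\le w'\}$, so conditioning can only increase the probability of the latter. The claim follows from Markov's inequality.
\end{proof}

\paragraph{Iterating.} Steps at large radii use very little privacy, so the number of steps does not enter the final error.

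\begin{lemma}\label{lm:iter}
Let $C\ge1$. Suppose that for every $K\ge1$ and $c\in U_f$ there is an $n_0$-query mechanism, with outputs in $U_f$, such that
\begin{enumerate}
\item it is $(CK^{-1/6}\eps)$-GP;
\item on each input in $\Ball(c,Km/\eps)$, its error exceeds $K^{11/12}m/\eps$ with probability at most $CK^{-1/6}$.
\end{enumerate}
Then for $K\ge A\ge(100C)^6$, there is an $(\eps/2)$-GP mechanism making at most $n_0\lceil12\ln(\ln K/\ln A)\rceil$ queries whose error on each input in $\Ball(0,Km/\eps)$ is at most $Am/\eps$ with probability at least $5/6$.
\end{lemma}
\begin{proof}
Start from $c=0$. Run the given mechanism with $K_j=K^{(11/12)^j}$ for $j=0,1,\dots$ as long as $K_j>A$, using each output as the next center. The number of steps is as claimed, because $\ln(12/11)>1/12$. Summing from the last step backwards, and using $(12/11)^i\ge1+i/11$,
\[
\sum_jCK_j^{-1/6}\le CA^{-1/6}\sum_{i\ge0}A^{-i/66}\le\frac1{100}\sum_{i\ge0}100^{-i/11}<\frac3{100}.
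\]
This bounds both the failure probability and the fraction of $\eps$ spent.
\end{proof}

\subsection{Piecewise Polynomials and the Fourier Basis}\label{sec:reg}
Call $U_f$ \emph{regular} if $\Omega$ can be partitioned into at most $16m$ cells $I_j$ of positive measure such that
\begin{equation}\label{eq:reg}
\Big\|f-\sum_jf(s_j)\mathbf 1_{I_j}\Big\|\le\frac12\|f\|\qquad\text{for all $f\in U_f$ and all choices of $s_j\in I_j$.}
\end{equation}
The next lemma is a classical inequality of Marcinkiewicz--Zygmund type. We include a proof in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:reg}
The trigonometric polynomials of degree at most a given bound form a regular space. So do the piecewise polynomials with given breakpoints and degree bounds, and the continuous ones among them when all degree bounds are at least $1$. Coefficients may be vector-valued.
\end{lemma}

\begin{theorem}\label{thm:reg}
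There is an absolute constant $A_0$ such that, for every regular $U_f$ and $A_0\le A\le\sqrt K$,
\[
N(U_f;K,A)=O\big(m\ln(\ln K/\ln A)\big).
\]
\end{theorem}
\begin{proof}
Draw $36$ independent uniform points from each cell $I_j$, each with weight $\sqrt{|I_j|/36}$, where $|I_j|$ is the measure of the cell. Then $n\le576m$, and (P1) holds. Split the sample into $36$ groups with one point per cell. By \eqref{eq:reg}, each group contributes between $\|f\|^2/144$ and $\|f\|^2/16$ to $\sum_if_i^2$. Hence (P2) holds with $B=9/4$, and \eqref{eq:frame} always holds with $\chi=4$ and $\beta=1/2$.

For $w=Km/\eps$, run Refine with $\sigma=K^{2/3}\sqrt m/\eps$. By the second bound of Lemma~\ref{lm:priv}, its privacy parameter is at most
\[
\eps K^{-2/3}(1152+72K^{2/3})^{1/2}\le35K^{-1/3}\eps .
\]
By Lemma~\ref{lm:util}, its error exceeds $K^{5/6}m/\eps$ with probability at most $16K^{-1/3}$. Thus Lemma~\ref{lm:iter} applies with $C=35$.
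\end{proof}

\subsection{Arbitrary Bases}\label{sec:arb}
A general space need not be regular. In that case we use two plans. The first has only $m$ points and loses factors polynomial in $m$, which are harmless at large radii. The second removes these factors in a single step.

\begin{theorem}\label{thm:arb}
There is an absolute constant $A_0$ such that, for every $U_f$ and $A_0\le A\le\sqrt K$,
\[
N(U_f;K,A)=O\big(m\ln(\ln K/\ln A)+m\ln m\big).
\]
\end{theorem}
\begin{proof}
Let $\phi=(\phi^{1},\dots,\phi^{m}):\Omega\to\R^m$ list an orthonormal basis of $U_f$. Then $|f(s)|\le|\phi(s)|\,\|f\|$ for $f\in U_f$, and $\int|\phi|^2=m$. Neither plan samples points where $\phi=0$.

\emph{First phase.} Draw $t\in\Omega^m$ by volume sampling, that is, with density proportional to $\det[\phi(t_1),\dots,\phi(t_m)]^2$. Use the weights $\omega_i=1/(\sqrt m\,|\phi|)$. Given $t_{-i}$, the point $t_i$ has density $(g^{i})^2$, where $g^{i}\in U_f$ has norm $1$ and vanishes at the other points. Since $|g^{i}|\le|\phi|$, (P1) holds with $c_i(v)=\|v\|^2/m$. Also, (P2) holds with $B=1$.

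Every $f\in U_f$ equals its interpolant $\sum_if(t_i)g^{i}/g^{i}(t_i)$. By Cauchy--Schwarz, \eqref{eq:frame} therefore holds with $\beta=2$ and
\[
\chi=m\sum_i\frac{|\phi(t_i)|^2}{g^{i}(t_i)^2},\qquad\text{where}\quad\E\chi\le m\sum_i\int|\phi|^2=m^3.
\]
For $w=Km/\eps$, take $\sigma=K^{5/6}\sqrt m/\eps$. Lemma~\ref{lm:priv} gives the privacy parameter
\[
4\eps K^{-5/6}(2+32mK^{1/3})^2\le4624\,m^2K^{-1/6}\eps.
\]
By Lemma~\ref{lm:util}, the error exceeds $K^{11/12}m/\eps$ with probability at most $m^3K^{-1/6}$. So Lemma~\ref{lm:iter} applies with $C=4624m^3$.

Put $A'=(100C)^6=O(m^{18})$. If $A\ge A'$ we are done. Otherwise, we use Lemma~\ref{lm:iter} to find a center within $w=A'm/\eps$ of the input, or take the center $0$ if $K\le A'$.

\emph{Second phase.} Draw $n=\lceil8m\ln(12m)\rceil$ independent points with density $|\phi|^2/m$, and use the weights $\sqrt{m/n}/|\phi|$. Then (P1) holds. Moreover $f_i^2\le(m/n)\|f\|^2$, so (P2) holds with $B=m$.

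We use the matrix Chernoff bound \cite{Tro12}: if independent positive semidefinite $m\times m$ matrices have norm at most $L$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $me^{-1/(8L)}$. We apply it to the quadratic forms $f\mapsto f_i^2$, with $L=m/n$. With probability at least $11/12$, \eqref{eq:frame} then holds with $\chi=2$ and $\beta=4m/n$.

Let $\sigma=sm/(\eps\sqrt n)$, where $s\ge1$. By Lemma~\ref{lm:priv}, the privacy parameter is at most
\[
\frac{8\eps}{s}\,(2+32mnA'^2)^{1/(2\ln(12m))}.
\]
The base is polynomial in $m$, so this is at most $\eps/2$ for a suitable absolute constant $s$. Take $A_0\ge4s$. Given \eqref{eq:frame}, Lemma~\ref{lm:util} shows that the error exceeds $4sm/\eps$ with probability at most $1/16$. The two phases together are $\eps$-GP, and they fail with probability at most $1/6+1/12+1/16<1/3$.
\end{proof}

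\section{Lower Bounds}\label{sec:lower}
Let $M$ be an $n$-query mechanism. We may assume that $n\ge1$, that $M$ always queries exactly $n$ distinct points, and that it projects its output onto $U_f$.

We will run $M$ on a function $f\in U_f$ that has been erased outside a random fraction $p$ of the domain. The runs that see $f$ exactly $j$ times have probability of order $p^j$. Privacy forces the overall output distribution to be smooth at scale $1/(\eps\sqrt p)$. So these runs can locate $f$ more sharply only to the extent that their outputs are hidden among those of runs that saw $f$ fewer times. This limits the gain from each evaluation.

\subsection{Randomly masked inputs}
For $b\in\{0,1\}^n$, let $|b|$ be its number of ones. Let $Q_{f,b}$ be the output law of $M$ when its $i$th query $t_i$ is answered by $b_if(t_i)$. Define
\[
P_{f,p}=\sum_bp^{|b|}(1-p)^{n-|b|}Q_{f,b}.
\]

\begin{lemma}\label{lm:mask}
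If $M$ is $(\eps,\delta,\Lambda)$-GP and $f,f'\in U_f$ satisfy $\sqrt p\,\|f-f'\|<\Lambda$, then for all measurable $S$,
\[
P_{f,p}(S)\le e^{\eps\sqrt p\|f-f'\|}P_{f',p}(S)+\delta.
\]
\end{lemma}
\begin{proof}
Take a grid of spacing $1/J$ with a uniformly random offset, and give each cell an independent Bernoulli$(p)$ bit. On each cell, let $\zeta_J$ be the bit times a trapezoid that vanishes at the ends of the cell and equals $1$ outside a $1/J$ fraction of it. This defines a random continuous function $\zeta_J:[0,1]\to[0,1]$.

Fix $f$ and the coins of $M$. Over all $b$, only finitely many points are ever queried. With probability tending to $1$ as $J\to\infty$, the offset puts these points in distinct cells, at places where the trapezoid equals $1$. For such an offset, the values of $\zeta_J$ at these points are independent Bernoulli$(p)$ bits. By dominated convergence over the coins, $\Pr[M(\zeta_Jf)\in S]\to P_{f,p}(S)$. The same holds for $f'$.

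Let $v=f-f'$. Then $\|\zeta_Jv\|^2$ is at most the integral of $|v|^2$ over the cells whose bit is $1$. This integral has mean $p\|v\|^2$, and its variance tends to $0$. Hence, for any $\tau>0$, we have $\|\zeta_Jv\|\le\sqrt p\|v\|+\tau$ with probability tending to $1$. On this event, apply GP to the pair $\zeta_Jf,\zeta_Jf'$. Then let $J\to\infty$ and $\tau\to0$.
\end{proof}
The masks are continuous. So if $U_f$ consists of continuous curves, our lower bounds need privacy only on continuous curves.

\subsection{The gain from each evaluation}
\begin{theorem}\label{thm:lower}
Let $U_f$ be any $m$-dimensional space. Let $M$ be an $n$-query mechanism that is $(\eps,\delta,m/\eps)$-GP and $(R,r)$-accurate, with $r\ge m/\eps$. Suppose that $1\le u\le\eps R/(4m)$ and $\delta\le u^{-(m+2n)}$. Then for every integer $1\le k\le(m+2)/3$,
\[
r\ge\frac{k}{60\,\eps}\,7^{-n/m}\,u^{\theta^{\lceil n/k\rceil}},\qquad\text{where }\theta=1-\frac{2k}{m+2}.
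\]
\end{theorem}
\begin{proof}
Draw $f\in U_f$ with density proportional to $e^{-\lambda\|f\|}$, where $\lambda=\eps/u$. For $0\le j\le n$, $y\in U_f$ and $x>0$, define
\[
h_j(y)=r^{-m}\sum_{|b|=j}\E_f\,Q_{f,b}\big(\Ball(f+y,r)\big),\qquad g_x=\sum_{j=0}^nx^jh_j .
\]
Put $h_j=0$ for $j>n$. By Fubini's theorem, $\int h_j=\binom nj$. Since $\E\|f\|=m/\lambda\le R/4$, we have $\|f\|\le R$ with probability at least $3/4$. Accuracy then gives
\begin{equation}\label{eq:peak}
h_n(0)\ge\tfrac12r^{-m}.
\end{equation}
Set
\[
\gamma=1+m/2,\qquad W=7^n(2\eps/k)^m,\qquad x_0=u^{-m/\gamma},\qquad x_\ell=6(x_0/6)^{\theta^\ell}.
\]
Then $u^{-2}\le x_0\le1$, and $x_0\le x_1\le\dots\le6$. As $\theta=1-k/\gamma$, we also have $x_{\ell+1}^\gamma=6^kx_\ell^{\gamma-k}$.

\emph{Smoothness.} Let $x_0\le x\le6$ and $p=x/(1+x)$, so that
\[
g_x(y)=(1+x)^nr^{-m}\,\E_f\,P_{f,p}\big(\Ball(f+y,r)\big).
\]
Suppose $\|y-y'\|\le k/(2\eps\sqrt x)$. Apply Lemma~\ref{lm:mask} with $f'=f+y-y'$, noting that $f+y=f'+y'$. Changing variables from $f$ to $f'$ alters the prior density by a factor of at most $e^{\lambda\|y-y'\|}$. Since $\eps\sqrt p+\lambda\le2\eps\sqrt x$, we obtain
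\begin{equation}\label{eq:smooth}
g_x(y)\le e^kg_x(y')+7^n\delta r^{-m}.
\end{equation}

\emph{Induction.} We claim that for $0\le\ell\le\lceil n/k\rceil$,
\begin{equation}\label{eq:claim}
\sum_{j\le\ell k}x^jh_j(y)\le Wx_\ell^\gamma\,x^{\ell k}\qquad\text{for all $y$ and all $x\ge x_\ell$.}
\end{equation}
The law $Q_{f,0}$ does not depend on $f$, so the same change of variables gives $h_0(y)\le e^{\lambda\|y-y'\|}h_0(y')$. Averaging over $y'\in\Ball(y,k/\lambda)$,
\[
h_0(y)\le e^k(\lambda/k)^m\le7^n(2\lambda/k)^m=Wx_0^\gamma.
\]
This is the case $\ell=0$.

Now assume \eqref{eq:claim} for some $\ell$ with $\ell k<n$. Put $x=x_\ell$, and average \eqref{eq:smooth} over $y'\in\Ball(y,k/(2\eps\sqrt x))$. By the hypothesis, the terms of $g_x(y')$ with $j\le\ell k$ contribute at most $Wx^{\gamma+\ell k}$. The other terms have total integral
\[
\sum_{j>\ell k}\binom njx^j\le x^{\ell k+1}\sum_j\binom nj6^j=7^nx^{\ell k+1},
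\]
so their average over the ball is at most $7^nx^{\ell k+1}(2\eps\sqrt x/k)^m=Wx^{\gamma+\ell k}$. The additive term satisfies
\[
7^n\delta r^{-m}\le\tfrac12Wu^{-m-2n}\le\tfrac12Wx_0^{\gamma+n}\le\tfrac12Wx^{\gamma+\ell k}.
\]
Since $2e^k+\frac12\le6^k$, we conclude that $g_{x_\ell}(y)\le6^kWx_\ell^{\gamma+\ell k}$. For any $x\ge x_{\ell+1}$, it follows that
\[
\sum_{j\le(\ell+1)k}x^jh_j(y)\le(x/x_\ell)^{(\ell+1)k}g_{x_\ell}(y)\le6^kWx_\ell^{\gamma-k}x^{(\ell+1)k}=Wx_{\ell+1}^\gamma\,x^{(\ell+1)k}.
\]
This proves the claim.

\emph{Conclusion.} Take $\ell=\lceil n/k\rceil$ and $x=6$ in \eqref{eq:claim}. We have $x_\ell^\gamma\le6^\gamma u^{-m\theta^\ell}$ and $\ell k-n+\gamma\le k+m/2\le3m/2$. With \eqref{eq:peak}, this gives
\[
\tfrac12r^{-m}\le h_n(0)\le6^{3m/2}\,7^n(2\eps/k)^m\,u^{-m\theta^\ell}.
\]
Taking $m$th roots and using $4\cdot6^{3/2}<60$ completes the proof.
\end{proof}

The smallest $k$ gives the right exponent, and the largest gives the right dependence on $m$.

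\begin{corollary}\label{cor:exact}
Fix $m$ and $n$. For constant curves in $\R^m$, the infimum of the $r$ for which some $\eps$-GP $n$-query mechanism is $(R,r)$-accurate is $\Theta\big(\eps^{-1}(\eps R)^{(m/(m+2))^n}\big)$ as $\eps R\to\infty$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:const}. For the lower bound, apply Theorem~\ref{thm:lower} to $\max(r,m/\eps)$, with $\delta=0$, $k=1$ and $u=\eps R/(4m)$.
\end{proof}

\begin{corollary}\label{cor:lower}
Under the hypotheses of Theorem~\ref{thm:lower}, if $u>1$ then
\begin{equation}\label{eq:n}
n\ge\frac m3\Big(\log_9\frac{\ln u}{\ln(180\,\eps r/m)}-1\Big).
\end{equation}
In particular, $N(U_f;K,A)\ge\frac m6\log_9(\ln K/\ln A)$ for every $U_f$ whenever $180\le A\le K^{1/1296}$.
\end{corollary}
\begin{proof}
Take $k=\lfloor(m+2)/3\rfloor$, so that $m/3\le k\le m$ and $\theta\ge1/3$. Let $\ell=\lceil n/k\rceil$ and $L=\ln(180\eps r/m)$. The theorem gives
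\[
\ln u\le3^\ell(L+\ell\ln7)\le9^\ell L.
\]
Since $n\ge k(\ell-1)$, this proves \eqref{eq:n}. For the last statement, take $\delta=0$ and $u=K/4$. Let $z=\ln K/\ln A\ge36^2$. Then $\ln u/\ln(180A)\ge z/4$, and $\log_9(z/36)\ge\frac12\log_9z$.
\end{proof}
Together with Theorem~\ref{thm:reg} and Lemma~\ref{lm:reg}, this establishes \eqref{eq:main}.

\begin{remark}
Suppose a mechanism makes an unbounded number of queries, but this number is observable and is covered by the privacy guarantee. Aborting after $n$ queries is then a post-processing step. So \eqref{eq:n} holds for any $n$ such that, on each input in $\Ball(0,R)$, the mechanism returns an accurate answer within $n$ queries with probability at least $2/3$.
\end{remark}

\section{Concluding Remarks}
Exact integrals are not needed for $L^2$ geo-privacy, but the $m$ evaluations that determine a function are not enough. For the standard bases, the overhead is a factor of $\Theta(\log\log(\eps R/m))$. We have counted only evaluations: our constants are large, and we do not claim that line 2 of Refine can be sampled efficiently in high dimension.

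Three questions remain open. The first is whether the term $m\log m$ can be removed for every basis. The second is how the error behaves for inputs that are close to $U_f$ but not in it. The third is how many evaluations are needed to reach the smaller error $O(\sqrt{m/\rho})$ that CGP allows, for which we prove only a lower bound.

\begin{thebibliography}{KLNRS11}\small
\bibitem[BBG18]{BBG18} B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
\bibitem[BDKU20]{BDKU20} S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS, 2020.
\bibitem[BFGM24]{BFGM24} J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262.
\bibitem[BLMS26]{BLMS26} G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
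\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem[BSV24]{BSV24} M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.
\bibitem[CABP13]{CABP13} K. Chatzikokolakis, M. Andr\'es, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.
\bibitem[CM17]{CM17} A. Cohen, G. Migliorati. Optimal weighted least-squares methods. SMAI J. Comput. Math., 2017.
\bibitem[DWH22]{DWH22} M. Derezi\'nski, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. JMLR, 2022.
\bibitem[HT10]{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem[IRC24]{IRC24} J. Imola, A. Roy Chowdhury, K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665.
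\bibitem[KLNRS11]{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem[LSY26]{LSY26} Y. Liang, T. Shu, K. Yi. Function privatization in the local model. arXiv:2607.27164.
\bibitem[LY23]{LY23} Y. Liang, K. Yi. Concentrated geo-privacy. CCS, 2023.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[NRS07]{NRS07} K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem[NS94]{NS94} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\end{thebibliography}

\appendix
\section{The Lower Bound under CGP}\label{app:cgp}
With exact integrals, $\rho$-CGP allows error $O(\sqrt{m/\rho})$ \cite{LSY26}. Reaching this error from evaluations again takes $\Omega(m\log\log K)$ queries.

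\begin{corollary}
Let $A\ge1$ and $K\ge5$. If an $n$-query $\rho$-CGP mechanism is $(K\sqrt{m/\rho},A\sqrt{m/\rho})$-accurate, then
\[
n\ge\frac m3\Big(\log_9\frac{\ln(K/4)}{\ln(1080A\ln K)}-1\Big).
\]
\end{corollary}
\begin{proof}
We may assume $n\le m\ln K$, since otherwise the bound is immediate. Let $D=(m+2n)\ln K$, $\delta=e^{-D}$ and $\eps=3\sqrt{\rho D}$. By \cite[Proposition 1.3]{BS16}, if $D_\alpha(P\|Q)\le\alpha\rho'$ for all $\alpha>1$, then $P(S)\le e^{\rho'+2\sqrt{\rho'D}}Q(S)+\delta$ for all $S$. Hence the mechanism is $(\eps,\delta,\sqrt{D/\rho})$-GP.

Since $m\le D\le3m\ln^2K$, we have $\sqrt{D/\rho}\ge m/\eps$. For the given $R$ and $r$, we also have $1\le\eps r/m\le6A\ln K$ and $\eps R/(4m)\ge K/4$. Now apply \eqref{eq:n} with $u=K/4$.
\end{proof}

\section{Deferred Proofs}\label{app:proofs}
\subsection{Second moment of the noise}
\begin{proof}[Proof of Lemma~\ref{lm:moment}]
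Let $F(v)$ be the product in the statement. Fix $\mu>0$, and let $v$ have density proportional to $F(v)e^{-\mu|v|^2}$. Up to a constant factor, $(1+z^2)^{-\beta}$ equals $\int_0^\infty\tau^{\beta-1}e^{-\tau(1+z^2)}d\tau$. So $v$ is a mixture of the Gaussians $\mathcal N(0,\frac12G^{-1})$, where
\[
G=\mu I+\sum_i\tau_ix_ix_i^{\mathsf T},\qquad\text{and $\tau$ has density}\quad\pi(\tau)\propto(\det G)^{-1/2}\prod_i\tau_i^{\beta-1}e^{-\tau_i}.
\]
Put $z_i=x_i^{\mathsf T}G^{-1}x_i$, which is at most $\eta/\mu$. Write $\partial_i$ for $\partial/\partial\tau_i$. Then $\partial_i\ln\det G=z_i$ and $\partial_iz_i=-z_i^2$, so
\[
\partial_i(\tau_iz_i\pi)=\big(\beta z_i-\tau_iz_i-\tfrac32\tau_iz_i^2\big)\pi .
\]
The left side integrates to zero, because $\tau_iz_i\pi$ vanishes as $\tau_i\to0$ and as $\tau_i\to\infty$.

We now sum over $i$. We have $\sum_iz_i=\tr G^{-1}$ and $\sum_i\tau_iz_i=\tr\big(G^{-1}(G-\mu I)\big)\le m$. By Cauchy--Schwarz,
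\[
\sum_i\tau_iz_i^2\le\eta\sum_i\tau_i\,x_i^{\mathsf T}G^{-2}x_i\le\eta\tr G^{-1}.
\]
Thus $(\beta-\frac32\eta)\,\E\tr G^{-1}\le m$, and $\E|v|^2=\frac12\E\tr G^{-1}\le m/(2\beta-3\eta)$.

This bound does not depend on $\mu$. By Markov's inequality, at least half of the mass of $Fe^{-\mu|v|^2}$ lies in a fixed ball. Since $F\le1$, the total mass stays bounded as $\mu\to0$. Monotone convergence gives both claims.
\end{proof}

\subsection{Regularity of the standard bases}
\begin{proof}[Proof of Lemma~\ref{lm:reg}]
Let the cells be intervals, and let $f$ be a smooth real function with derivative $f'$. For $s\in I_j$, we have $|f(s)-f(s_j)|^2\le|I_j|\int_{I_j}f'^2$. So the left side of \eqref{eq:reg} is at most
\[
E:=\Big(\sum_j|I_j|^2\int_{I_j}f'^2\Big)^{1/2}.
\]
For trigonometric polynomials of degree at most $D$ on $[0,1]$, we have $m=2D+1$ and $\|f'\|\le2\pi D\|f\|$. With $8m$ equal cells, $E\le\frac\pi8\|f\|$.

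For polynomials of degree less than $D$, rescale the interval to $[-1,1]$. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials. They satisfy
\[
\int(1-s^2)p_i'p_j'\,ds=j(j+1)\mathbf 1\{i=j\},\qquad\|p_j'\|^2=j(j+1)(j+\tfrac12).
\]
Hence $\|\sqrt{1-s^2}\,f'\|\le D\|f\|$, and $\|f'\|^2\le\|f\|^2\sum_{j<D}\|p_j'\|^2\le D^4\|f\|^2/4$. Use the $8D$ cells with endpoints $\cos(jh)$, where $h=\pi/(8D)$. The cell containing $s$ has length at most $h\sqrt{1-s^2}+h^2$. Therefore
\[
E\le(hD+h^2D^2/2)\|f\|<\tfrac12\|f\|.
\]

In both cases we used $8$ cells per dimension. The squares of the two sides of \eqref{eq:reg} add over pieces and over coordinates, so the same holds for piecewise polynomials and for vector-valued coefficients. Finally, if all degree bounds are at least $1$, imposing continuity removes at most half of the dimensions. The same partition then has at most $16m$ cells.
\end{proof}
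\end{document}
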